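# Tight Measurement Bounds for Compressive Data Collection with Nonuniform Sparse Random Projections

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In compressive data collection, each packet carries a signed sum of sensor readings, and some readings enter the sums far more often than others. We determine what this nonuniformity costs when the projection entries are independent and their probabilities are known. For every probability profile, we find up to absolute constants the number of measurements needed to output a $K$-term estimate within a factor $1+\epsilon$ of the best squared error. The bound is for the worst case over data in $\mathbb R^N$ and orthonormal bases, at failure probability $1/N$. It shows that frequently sampled readings need cost only a constant number of measurements each, whereas the earlier guarantee is multiplied by the ratio of the extreme probabilities. The optimal estimator uses exhaustive search. For data whose relative squared tail is at most $\eta$, an estimator based on linear programming reaches relative squared error $(1+\epsilon)\eta$ with $O(\log(2/\eta))$ times as many measurements.**

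## I. Introduction

A wireless sensor network can save energy by adding readings together while packets travel to the sink. If the data is compressible in some basis, the sink can estimate it from a small number of these sums.

The main difficulty is that the sums are unbalanced. Nodes near the sink, the *hot spots*, contribute to many packets, while remote nodes contribute to few. The CDC scheme of Liu et al. [1] models this by nonuniform sparse random projections (NSRP): reading $j$ enters each measurement independently with probability $\pi_j$ and with a random sign.

Let $\kappa=1/\min_j\pi_j$ and $\xi=\kappa\max_j\pi_j$. Suppose that $U\in\mathbb R^N$ satisfies $\|U\|_\infty\le H\|U\|_2$ and has best $K$-term squared error at most $\eta\|U\|_2^2$. The main theorem of [1] gives squared error $(1+\epsilon)\eta\|U\|_2^2$, with probability $1-N^{-\gamma}$, from

$$L=O\Big(\frac{1+\gamma}{\epsilon^2\eta^2}(\xi+\kappa H^2)K^2\log N\Big)\tag{1}$$

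measurements. The exact influence of nonuniformity is left there as an open problem.

Existing results do not settle it. Measurement-optimal sketches [4][6][7] design their own matrices. Bounds for nonuniform designs either require the nodes to rescale their readings [3] or pay for a ratio of extreme variances [8][9].

*Main Contributions*: Order the readings so that $\pi_1\ge\dots\ge\pi_N>0$, and set $\pi_{N+1}=0$. Let $\kappa_i=1/\pi_{N+1-i}$ be the inverse probability of the $i$-th rarest reading. Define

$$\Sigma_K=\sum_{i\le K}\kappa_i,\qquad \Gamma_K=K\max_{K\le i\le N}\kappa_i\log\frac{ei}{K},\qquad Q(\epsilon)=\frac{\Sigma_K+\kappa\log N}{\epsilon^2}+\frac{\Gamma_K}{\epsilon},\tag{2}$$

$$\Lambda(\epsilon)=\kappa\log N+\min_{0\le m\le N}\{m+\pi_{m+1}Q(\epsilon)\}.\tag{3}$$

We work in the NSRP model with known $\pi$. Firstly, we prove that $O((1+\gamma)\Lambda(\epsilon))$ measurements give a $(1+\epsilon)$-optimal $K$-term estimate in any orthonormal basis, with no dependence on $H$ or $\eta$. This estimator searches over all supports. Secondly, we prove that for every profile $\pi$, any estimator with $K$-term output needs $\Omega(\Lambda(\epsilon))$ measurements to give this guarantee for all data and bases at failure probability $1/N$. This answers the question of [1] for data with no peak constraint. Finally, we obtain the error guarantee of [1] by linear programming from $O((1+\gamma)(\Lambda(\epsilon)+\Lambda(1)\log(1/\eta)))$ measurements.

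Section II gives the intuition and Section III the model. Section IV presents the estimator and the theorems. Section V compares the bounds, Section VI reviews related work, and Section VII concludes. The proofs are in the appendix.

## II. Observations

Three informal observations explain the form of (3).

### A. Hot Spots Can Be Cancelled

An unmodelled value $r_j$ adds variance $\pi_jr_j^2$ to each measurement. The sink can instead treat the $m$ most frequent readings as free unknowns. This costs $O(m)$ measurements and lowers the interference factor from $\pi_1$ to $\pi_{m+1}$.

### B. Rare Readings Count Individually

The noise on the $i$-th rarest reading has variance proportional to $\kappa_i$. Estimating $K$ coefficients therefore costs $\Sigma_K$, and locating them costs an additional $\Gamma_K$. Both can be much smaller than $\kappa K$.

### C. Peaks Can Be Removed

After a large multiple of $\kappa\log N$ measurements, every reading has appeared logarithmically often. The sink can then find and subtract the peaks of a residual, so the data itself need not be flat.

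## III. System Model and Design Overview

### A. Network Model

As in Eqn.(17)(18) of [1], the sink receives $Y=WU$, where $W\in\mathbb R^{L\times N}$ has independent entries with

$$P(W_{ij}=1)=P(W_{ij}=-1)=\pi_j/2,\qquad P(W_{ij}=0)=1-\pi_j.\tag{4}$$

The sink knows $W$ and $\pi$. The data $U$ is fixed before $W$ is drawn.

*Notations*: Throughout, $N\ge4$, $1\le K\le N$, $0<\epsilon\le1$ and $\gamma>0$. Logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. The rows of $W$ are $w_i$, the coordinate vectors are $\mathbf e_j$, and $g$ is a standard Gaussian vector. We put $D=\mathrm{diag}(\pi)$ and $\|x\|_\pi^2=\sum_j\pi_jx_j^2$. The Euclidean norm of the $K$ entries of $x$ of largest magnitude is $\|x\|_{(K)}$.

### B. Data Model

Fix an orthonormal basis $\Psi$, known to the sink, and let $\theta=\Psi^\top U$. A vector is *$K$-term* if at most $K$ of its coefficients are nonzero. Let $S$ index the $K$ largest $|\theta_i|$. The optimal approximation error is $\sigma=\sigma(U)=\|\theta_{S^c}\|_2$. No decay law is assumed.

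### C. Design Overview

The encoder is unchanged. The sink fits a rough estimate from a search set, removes the peaks of the residual, estimates what remains by a clipped correlation, and keeps $K$ coefficients.

***Key Issue***: To reach (3), the error must be bounded like a Gaussian vector with covariance proportional to $D^{-1}$, even when some columns have only $O(\log N)$ nonzeros. Clipping controls the heavy tails. However, bounding each summand by the clipping level would lose a logarithmic factor. Lemma 2 avoids this loss by an exponential change of measure.

## IV. Design

### A. One Round of Estimation

Let $\mathcal T\subset\mathbb R^N$ be a union of at most $e^d$ affine subspaces, each of dimension at most $d$, where $d$ is an integer. Let $q\ge\log N$ and $\ell\ge C(d+\kappa q)$. A *round* uses three fresh batches of $\ell$ measurements each.

**Step 1**: On the first batch, find $x\in\mathcal T$ minimizing $\sum_i|Y_i-\langle w_i,x\rangle|$. Let $\tau$ be $100/\ell$ times the minimum, and let $t=5\tau$.

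**Step 2**: On the second batch, let $\nu_j$ be a median of $W_{ij}(Y_i-\langle w_i,x\rangle)$ over the rows with $W_{ij}\ne0$, or $0$ if there are none. Set $\tilde U_j=x_j+\mathrm{sgn}(\nu_j)(|\nu_j|-\tau)_+$.

**Step 3**: Let $A=\log(\ell/q)$, and let $\phi$ clip a real number to $[-tA,tA]$. On the third batch, compute

$$z=\tilde U+\frac1\ell D^{-1}\sum_i w_i\,\phi(Y_i-\langle w_i,\tilde U\rangle).\tag{5}$$

**Step 4**: Keep the $K$ entries of $\Psi^\top z$ of largest magnitude to get $\hat\theta$, and return $\hat U=\Psi\hat\theta$.

### B. Error of a Round

Put $R=\min_{x\in\mathcal T}\|U-x\|_\pi$. The first two steps leave a small and flat residual.

**Lemma 1** *With probability at least $1-3e^{-q}$, the residual $r=U-\tilde U$ satisfies $\max\{\|r\|_\infty,\|r\|_\pi\}\le t\le3000R$.*

The third step estimates such a residual with an error of Gaussian size.

**Lemma 2** *Fix $r$ and $t$ with $\max\{\|r\|_\infty,\|r\|_\pi\}\le t$, and fix a seminorm with $\|\cdot\|\le\beta\|\cdot\|_\pi$. Let $\hat r=\ell^{-1}D^{-1}\sum_{i\le\ell}w_i\phi(\langle w_i,r\rangle)$. Then*

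$$(E\|\hat r-r\|^q)^{1/q}\le\frac{Ct}{\sqrt\ell}\big(E\|D^{-1/2}g\|+\beta\sqrt q\big).\tag{6}$$

**Theorem 1** *For every $U$ and every fixed seminorm with $\|\cdot\|\le\beta\|\cdot\|_\pi$, with probability at least $1-4e^{-q}$,*

$$\|z-U\|\le\frac{CR}{\sqrt\ell}\big(E\|D^{-1/2}g\|+\beta\sqrt q\big).\tag{7}$$

Step 4 is governed by $\|\cdot\|_{(K)}$ and by the seminorm

$$\|f\|_\theta=\|f_S\|_2+\frac1\sigma\max_{J\subset S^c,\,|J|\le K}\sum_{i\in J}|\theta_if_i|,$$

whose second term is omitted if $\sigma=0$. By the Cauchy–Schwarz inequality, $\|f\|_\theta\le2\|f\|_{(K)}$.

**Lemma 3** *If $\hat\theta$ keeps the $K$ entries of $\theta+f$ of largest magnitude, then*

$$\|\theta-\hat\theta\|_2^2\le\sigma^2+2\sigma\|f\|_\theta+5\|f\|_{(K)}^2.\tag{8}$$

*Moreover, $G=\Psi^\top D^{-1/2}g$ satisfies*

$$E\|G\|_\theta\le3\sqrt{\Sigma_K},\qquad E\|G\|_{(K)}^2\le C(\Sigma_K+\Gamma_K).\tag{9}$$

### C. The Optimal Number of Measurements

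We cancel the hot spots by adding $\mathrm{span}(\mathbf e_1,\dots,\mathbf e_m)$ to the search set, where $m$ attains the minimum in (3).

**Theorem 2** *Let $W$ follow (4). There are estimators with $K$-term output such that, for every orthonormal $\Psi$ and every $U$, each of the following holds with probability at least $1-N^{-\gamma}$.*

*(a) If $L\ge C(1+\gamma)\Lambda(\epsilon)$, one round with a search over all supports gives*

$$\|U-\hat U\|_2^2\le(1+\epsilon)\sigma^2.\tag{10}$$

*(b) If $0<\eta\le1$ and $L\ge C(1+\gamma)(\Lambda(\epsilon)+\Lambda(1)\log(1/\eta))$, then $O(\log(2/\eta))$ linear programs and polynomially many further operations give*

$$\|U-\hat U\|_2^2\le\sigma^2+\epsilon\max\{\sigma^2,\eta\|U\|_2^2\}.\tag{11}$$

**Theorem 3** *Fix any profile $\pi$ and let $W$ follow (4). Suppose that a possibly randomized estimator with $K$-term output satisfies (10) with probability at least $1-1/N$, for every orthonormal $\Psi$ and every $U$. Then $L\ge c\Lambda(\epsilon)$.*

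Hence, for fixed $\gamma\ge1$, the optimal number of measurements is $\Theta(\Lambda(\epsilon))$, uniformly in $N,K,\epsilon$ and $\pi$. When $\sigma^2\le\eta\|U\|_2^2$, both (10) and (11) imply the error bound of [1].

The upper bounds extend to the rescaled encoder of [3].

**Corollary 1** *If the sink receives $WD^{-1/2}U$ instead, Theorem 2 holds with $\Lambda(\epsilon)$ replaced by $\kappa\log N+(K+\log N)/\epsilon^2+K\log(eN/K)/\epsilon$.*

## V. Evaluation

The comparison is analytical, with $\gamma$ fixed.

### A. Representative Profiles

***A few hot spots***: Let $h$ readings have probability $1$ and the others probability $p$. Bound (1) is at least of order $K^2\log N/(p\epsilon^2\eta^2)$, even for $h=1$. Taking $m=h$ gives

$$\Lambda(\epsilon)\le h+\frac{\log N}{p}+\frac{K+\log N}{\epsilon^2}+\frac K\epsilon\log\frac{eN}K.$$

***Gradual decay***: Let $\pi_j=j^{-1/2}$ and $K=\lfloor N^{1/4}\rfloor$, with $\epsilon$ and $\eta$ fixed. Bound (1) is at least of order $N\log N$. Even a bound of the form $\xi K\log N$ would give $N^{3/4}\log N$. Taking $m=\lfloor\sqrt N\rfloor$ shows that $\Lambda=\Theta(\sqrt N\log N)$, and both parts of Theorem 2 use this many measurements.

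***Short paths***: Let $\rho=\sum_j\pi_j$ be the expected number of readings per packet. Since $\pi_{m+1}\le\rho/(m+1)$, every profile satisfies $\Lambda(\epsilon)\le\kappa\log N+2\sqrt{\rho\,Q(\epsilon)}$.

### B. Very Flat Data

Taking $m=0$ gives $\Lambda(\epsilon)\le\kappa\log N+C\xi K\log N/\epsilon^2$. Thus $\Lambda$ is at most of order (1) whenever $H\ge\epsilon\eta/K$.

For smaller $H$, the term $\kappa\log N$ can exceed (1), and Theorem 3 does not cover estimators restricted to such data. In that range the standard thresholding argument for sketches (see [5]) already improves (1). The proof of Theorem 1 in [1] estimates all coefficients to within $\delta\|U\|_2$ from $O((\xi+\kappa H^2)\delta^{-2}\log N)$ measurements. By (8), $\delta=\epsilon\sqrt{\eta/K}/9$ suffices, which divides (1) by a factor of order $K/\eta$.

## VI. Related Work

***Sparse projections in sensor networks***: Wang, Garofalakis and Ramchandran [2] introduced the median-based analysis for uniform probabilities, and [1] extended it to NSRP. Rana, Hu and Chou [3] rescale reading $j$ by $\pi_j^{-1/2}$ and obtain (1) with a constant in place of $\xi$. These bounds are quadratic in $K/\eta$ and depend on $H$. Wimalajeewa and Varshney [8] treat exactly sparse signals under unequal transmission probabilities and fading.

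***Optimal sparse recovery***: With a freely designed matrix and unrestricted output, $O(K\log(N/K)/\epsilon)$ measurements suffice [6][7]. For $K$-term output, Count-Sketch [4] uses $O(K\log N/\epsilon^2)$. Price and Woodruff [5] prove lower bounds of order $K\log(N/K)/\epsilon$ and, for $K$-term output at failure probability $\delta$, of order $(K+\log(1/\delta))/\epsilon^2$, under mild parameter restrictions. For $\pi_j\equiv1$ and $\delta=1/N$, $Q(\epsilon)$ has the order of their sum. Our lower bound borrows their Gaussian tail and their use of paired coordinates. The dependence on $\pi$ comes from placing the tail on the hot spots and rotating the rare readings.

***Anisotropic designs***: Kueng and Gross [9] bound the cost of anisotropy by condition numbers. Kelner et al. [10] treat a few outlying covariance eigenvalues separately in sparse regression, which is related to our cancellation of hot spots. We know of no earlier matching bounds for all NSRP profiles.

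***Estimation tools***: Step 1 is analyzed with Vapnik–Chervonenkis theory [11], in the spirit of the small-ball method [12], and with an Esseen-type characteristic function argument. Step 2 is the Count-Sketch median [4] followed by soft thresholding. Truncation is standard in robust estimation, and (6) has the form of the general-norm bounds that Lugosi and Mendelson [13] obtain by a median-of-means construction. Repeating rounds is a form of iterative hard thresholding [14].

## VII. Conclusion and Future Work

For independent NSRP entries and $K$-term output, formula (3) gives the worst-case number of measurements up to constants for every probability profile.

Three questions remain open here. We do not know whether an efficient estimator can avoid the factor $\log(1/\eta)$. We have not determined the optimal cost under a strong peak constraint. Finally, actual routes correlate the entries of a row, and our proofs, like those of [1], assume independence.

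# Appendix A: Proofs

Below, $w$ is a fresh row of $W$, and $\omega_i$ are independent uniform signs. If $\|u\|_\infty\le1$, then

$$Ee^{\langle w,u\rangle}=\prod_j\big(1+\pi_j(\cosh u_j-1)\big)\le e^{\|u\|_\pi^2}.\tag{12}$$

### A. Lemma 1

*Proof:* **Size of $\tau$.** If $R=0$, then $\tau=0$. Otherwise let $x^*\in\mathcal T$ attain $R$, and put $u=(U-x^*)/(R\sqrt\kappa)$. Then $\|u\|_\infty\le1$ and $\|u\|_\pi^2=1/\kappa$. From $e^{|y|}\le2\cosh y-1+|y|$ and (12),

$$Ee^{|\langle w,u\rangle|}\le1+4/\kappa+1/\sqrt\kappa\le e^{5/\sqrt\kappa}.$$

Thus $\sum_i|\langle w_i,u\rangle|\le6\ell/\sqrt\kappa$ except with probability $e^{-\ell/\sqrt\kappa}\le e^{-q}$. Minimality of $x$ then gives $\tau\le600R$.

**The residual after Step 1.** Consider the sets $\{w:|\langle w,U-x'\rangle|>\tau'\}$ with $x'\in\mathcal T$ and $\tau'\ge0$. For one affine subspace, each is a union of two positivity sets from a function space of dimension at most $d+2$. By Sauer's lemma, the whole class has at most

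$$\Pi=e^d\big(2e\ell/(d+2)\big)^{2(d+2)}$$

traces on $2\ell$ points. The inequality of [11] says that empirical and true probabilities differ by more than $\alpha$ somewhere in the class with probability at most $4\Pi e^{-\ell\alpha^2/8}$. For $\alpha=1/100$ and $\ell\ge C(d+q)$, this is at most $e^{-q}$.

Let $v=U-x$. By the definition of $\tau$, at most $\ell/100$ rows of the first batch have $|\langle w_i,v\rangle|>\tau$. We may therefore condition on a first batch for which

$$P(|\langle w,v\rangle|>\tau)\le1/50.\tag{13}$$

We claim that

$$\sum_j\pi_j\min\{v_j^2,\tau^2\}\le5\tau^2.\tag{14}$$

This is trivial for $\tau=0$, so rescale to $\tau=1$. For $0\le s\le1$,

$$\prod_j\big(1-\pi_j(1-\cos sv_j)\big)=E\cos(s\langle w,v\rangle)\ge0.98\cos1-0.02>1/2.$$

No factor vanishes on $[0,1]$, so by continuity all factors are positive. Hence $\sum_j\pi_j(1-\cos sv_j)\le\log2$. Integrating over $s$ and using $1-(\sin a)/a\ge\min\{a^2,1\}/7$ proves (14).

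**The residual after Step 2.** Let $y^{(j)}=\sum_{k\ne j}w_kv_k$, where $w_k$ are the entries of $w$. This is the average of $\langle w,v\rangle$ and the same sum with the $j$-th sign reversed. So (13) gives $P(|y^{(j)}|>\tau)\le1/25$.

Call a row containing $j$ *bad* if $|y^{(j)}|>\tau$, and *good* otherwise. Since $y^{(j)}$ is independent of the $j$-th entry,

$$E\,2^{\#\mathrm{bad}-\#\mathrm{good}}\le(1-0.44\pi_j)^\ell.$$

Thus good rows outnumber bad rows for every $j$, except with probability $Ne^{-0.44\ell/\kappa}\le e^{-q}$. In that case $|\nu_j-v_j|\le\tau$ for all $j$.

Step 2 adds to $x_j$ the point of $[\nu_j-\tau,\nu_j+\tau]$ nearest to zero. This interval contains $v_j$, so $|r_j|\le\min\{|v_j|,2\tau\}$. By (14), $\|r\|_\pi^2\le20\tau^2\le t^2$. ∎

### B. Lemma 2

*Proof:* The case $t=0$ is trivial. By homogeneity take $t=\beta=1$. Write $y_i=\langle w_i,r\rangle$ and $[X]=(E\|D^{-1}X\|^q)^{1/q}$.

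We use three standard comparisons for sums of independent vectors [15].

- *Symmetrization*: $[\sum(X_i-EX_i)]\le2[\sum\omega_iX_i]$.
- *Contraction*: for fixed vectors $v_i$ and $|c_i|\le1$, $[\sum\omega_ic_iv_i]\le[\sum\omega_iv_i]$.
- *Domination*: for $M\ge1$, $[\sum\omega_iX_i]\le M[\sum\omega_iX_i']$ if the vectors are discrete and $P(X_i=v)\le MP(X_i'=v)$ for all $v\ne0$. The same holds if $X_i=a_iv_i$ and $X_i'=a_i'v_i$, with fixed $v_i$ and $P(|a_i|>u)\le MP(|a_i'|>u)$ for all $u>0$.

To verify domination, retain each $X_i$ independently with probability $1/M$ and apply Jensen's inequality. The retained vector can be coupled as $c_iX_i'$ with $|c_i|\le1$, so contraction applies conditionally.

**Bias.** Let $y^{(j)}$ be $\langle w,r\rangle$ with the $j$-th term omitted. It is symmetric and $\phi$ is odd, so

$$E\hat r_j=E\phi(r_j+y^{(j)})=\int_0^{r_j}P(|u+y^{(j)}|<A)\,du.$$

By (12),

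$$|E\hat r_j-r_j|\le|r_j|\,P(|y^{(j)}|\ge A-1)\le2e^2(q/\ell)|r_j|.$$

Hence $\|E\hat r-r\|\le C\sqrt{q/\ell}$.

**Change of measure.** Symmetrize, split according to the sign of $y_i$, and use the symmetry $w\mapsto-w$ and contraction. This gives

$$\ell\,(E\|\hat r-E\hat r\|^q)^{1/q}\le4\Big[\sum_i\omega_iw_i\,\phi(\lceil y_i\rceil)1_{\{y_i>0\}}\Big].$$

Define a tilted row $\tilde w$ and an independent positive integer $a$ by

$$P(\tilde w=v)=\frac{e^{\langle v,r\rangle}P(w=v)}{Ee^{\langle w,r\rangle}},\qquad P(a=k)=(1-e^{-1})e^{-(k-1)}.$$

If $\lceil\langle v,r\rangle\rceil=k\ge1$, then (12) gives

$$P(w=v)\le e\cdot e^{-(k-1)}P(\tilde w=v)\le5P(a=k)P(\tilde w=v).$$

Take independent copies $(\tilde w_i,a_i)$ and put $b_i=\min\{a_i,A\}$. By domination,

$$\ell\,(E\|\hat r-E\hat r\|^q)^{1/q}\le20\Big[\sum_i\omega_ib_i\tilde w_i\Big].\tag{15}$$

The multipliers are now independent of the rows.

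Let $B=\ell^{-1}\sum_i\cosh(b_i/2)\ge1$. Each $\cosh(b_i/2)$ has mean at most $C$ and is at most $\ell/q$. Since $e^u\le1+2u$ on $[0,1]$, we get $Ee^{qB}\le e^{Cq}$. Therefore

$$(EB^{q/2})^{1/q}\le C.\tag{16}$$

The tilted row still has independent entries. Its $j$-th entry is nonzero with probability at most $\pi_j\cosh1\le2\pi_j$, and has mean $\mu_j$ with $|\mu_j|\le\pi_j|\sinh r_j|\le2\pi_j|r_j|$. In particular $\|D^{-1}\mu\|\le2$. Khintchine's inequality, the bound $\sum b_i^2\le8\ell B$, and (16) give $[\mu\sum\omega_ib_i]\le C\sqrt{q\ell}$.

For the centered part, condition on $b$ and $\omega$, symmetrize entry by entry, and apply domination with $M=2$. We obtain

$$\Big[\sum_i\omega_ib_i\tilde w_i\Big]\le C\sqrt{q\ell}+4[Z],\qquad Z=\sum_ib_iw_i,\tag{17}$$

where the rows $w_i$ are independent of $b$.

**Gaussian comparison.** Condition on $b$, and put $V_j=\pi_j\ell B\ge2\log N$. The $Z_j$ are independent and symmetric. For $|s|\le1/2$ we have $\cosh(sb_i)-1\le4s^2\cosh(b_i/2)$, so

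$$Ee^{sZ_j}\le e^{4s^2V_j}.$$

Write $Z=Z'+Z''$ with $Z_j'=Z_j1_{\{|Z_j|\le4V_j\}}$. Chernoff's bound gives, for all $u>0$,

$$P(|Z_j'|>u)\le2e^{-u^2/(16V_j)}\le C\,P(4\sqrt{V_j}\,|g_j|>u).$$

The map $g\mapsto\|D^{-1/2}g\|$ is 1-Lipschitz. Domination and Gaussian concentration therefore give, conditionally on $b$,

$$[Z']\le C\sqrt{\ell B}\,\big(E\|D^{-1/2}g\|+\sqrt q\big).$$

For the remaining part,

$$Ee^{|Z_j''|/8}\le1+e^{-3V_j/2}Ee^{|Z_j|/2}\le1+2e^{-V_j/2}\le1+2/N.$$

Thus $Ee^{\|Z''\|_1/8}\le e^2$. Since $\|D^{-1}Z''\|\le\sqrt\kappa\|Z''\|_1$, it follows that $[Z'']\le Cq\sqrt\kappa\le C\sqrt{q\ell}$.

Average over $b$ using (16), substitute into (17) and (15), and add the bias. ∎

### C. Theorem 1

*Proof:* Condition on the first two batches and on the event of Lemma 1. Then $r$ and $t$ are fixed, and $z-U=\hat r-r$. By Markov's inequality, $\|\hat r-r\|$ exceeds $e$ times the bound (6) with probability at most $e^{-q}$. Finally, $t\le3000R$. ∎

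### D. Lemma 3

*Proof:* Let $\hat S$ be the selected set. Then

$$\|\theta-\hat\theta\|_2^2=\sigma^2+\|f_{\hat S}\|_2^2+\|\theta_{S\setminus\hat S}\|_2^2-\|\theta_{\hat S\setminus S}\|_2^2.$$

Match each $i\in S\setminus\hat S$ with a distinct $i'\in\hat S\setminus S$. The selection rule gives $|\theta_i|\le|\theta_{i'}|+|f_i|+|f_{i'}|$, so

$$\theta_i^2-\theta_{i'}^2\le2|\theta_{i'}|(|f_i|+|f_{i'}|)+(|f_i|+|f_{i'}|)^2.$$

Summing and applying the Cauchy–Schwarz inequality proves (8).

For (9), order the basis so that the variances $v_i$ of $G_i$ decrease. They are the diagonal entries of $\Psi^\top D^{-1}\Psi$, so Schur's majorization inequality gives $v_1+\dots+v_i\le\Sigma_i$. In particular $E\|G_J\|_2^2\le\Sigma_K$ for every fixed $J$ with $|J|\le K$, and $v_i\le\Sigma_K/K$ for $i>K$. Now

$$\|G\|_\theta\le\|G_S\|_2+\Big(\sum_{i\le K}G_i^2\Big)^{1/2}+\frac{\sqrt K}{\sigma}\Big(\sum_{i>K,\,i\notin S}\theta_i^2G_i^2\Big)^{1/2},$$

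and each term has mean at most $\sqrt{\Sigma_K}$.

For $i>K$, splitting the sum below at $l=\sqrt{iK}$ gives

$$v_i\le\frac{\Sigma_K}{i}+\frac{\Gamma_K}{iK}\sum_{l=K+1}^i\frac1{\log(el/K)}\le\frac{b}{\log(ei/K)},\qquad b=\frac{4(\Sigma_K+\Gamma_K)}K.$$

Hence $E(G_i^2-4b)_+\le4v_ie^{-2b/v_i}\le4b(K/(ei))^2$, and

$$E\|G\|_{(K)}^2\le\Sigma_K+4bK+\sum_{i>K}E(G_i^2-4b)_+\le\Sigma_K+5bK.\qquad∎$$

### E. Theorem 2

*Proof:* Let $\Lambda_0(\epsilon)$ be the minimum in (3). We first show that

$$N\ge\Lambda_0(\epsilon)\ge\min\Big\{\frac N2,\frac{K+\log N}{\epsilon^2}\Big\},\qquad\Lambda_0(\epsilon)\ge\frac K2\log\frac{eN}K.\tag{18}$$

The upper bound follows from $m=N$. Since $K\log(eN/K)\le N$, both lower bounds hold if the minimizer has $m\ge N/2$. Otherwise $\pi_{m+1}\kappa_i\ge1$ for all $i\le\lceil N/2\rceil$. For $K>N/2$, this gives $\pi_{m+1}Q\ge N/2$. For $K\le N/2$, it gives $\pi_{m+1}Q\ge(K+\log N)/\epsilon^2+K\log(eN/(2K))$. This proves (18).

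**One round.** Put $q=(\gamma+4)\log N$, and let $m$ attain $\Lambda_0(\epsilon)$. Let $\mathcal T_0$ be either the set of all $K$-term vectors or a single $K$-term vector. Its Euclidean distance $\Delta$ from $U$ is at least $\sigma$. Run a round with

$$\mathcal T=\mathcal T_0+\mathrm{span}(\mathbf e_1,\dots,\mathbf e_m),\qquad\ell=\lceil C_1(1+\gamma)\Lambda(\epsilon)\rceil.$$

We may take $d=m+\lceil K\log(eN/K)\rceil$. By (18), $\ell\ge C(d+\kappa q)$ when $C_1$ is large. Also $R\le\sqrt{\pi_{m+1}}\,\Delta$.

Let $f=\Psi^\top(z-U)$. Apply Theorem 1 to $\|\Psi^\top\cdot\|_\theta$ and $\|\Psi^\top\cdot\|_{(K)}$, with $\beta=2\sqrt\kappa$. By (9), with probability at least $1-8e^{-q}$,

$$\|f\|_\theta^2\le\frac{C\pi_{m+1}\Delta^2}{\ell}(\Sigma_K+\kappa q)\le\frac{C\epsilon^2\Delta^2}{C_1},$$

$$\|f\|_{(K)}^2\le\frac{C\pi_{m+1}\Delta^2}{\ell}(\Sigma_K+\Gamma_K+\kappa q)\le\frac{C\epsilon\Delta^2}{C_1}.$$

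For large $C_1$, (8) now gives

$$\|U-\hat U\|_2^2\le\sigma^2+\epsilon\Delta^2/4.\tag{19}$$

**Part (a).** Take all $K$-term vectors for $\mathcal T_0$, so that $\Delta=\sigma$.

**Part (b).** Start from the zero vector and run $k=\lceil\log_4(1/\eta)\rceil$ rounds with accuracy parameter $1$. In each round, $\mathcal T_0$ consists of the current estimate, so Step 1 is one linear program. The rows are fresh, so (19) applies conditionally. After these rounds, $\Delta^2\le\frac43\sigma^2+\eta\|U\|_2^2$. One more round with parameter $\epsilon$ gives (11).

If $k\le N$, the failure probability is at most $8(N+1)e^{-q}\le N^{-\gamma}$. If $k>N$, the budget allows a single round with $\mathcal T=\mathbb R^N$. There $R=0$, so Theorem 1 gives $z=U$. ∎

### F. Corollary 1

*Proof:* Apply Steps 1–3 to $D^{-1/2}U$ with $\mathcal T=D^{-1/2}\mathcal T_0$, and threshold $\Psi^\top D^{1/2}z$. Now $R=\Delta$, and the two seminorms, composed with $\Psi^\top D^{1/2}$, admit $\beta=2$. Their Gaussian means are given by (9) with $D=I$, that is, with $K$ and $K\log(eN/K)$ in place of $\Sigma_K$ and $\Gamma_K$. The stated budget satisfies $\ell\ge C(d+\kappa q)$ and yields (19). Both parts follow as before. ∎

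### G. Theorem 3

*Proof:* **Exactly sparse data.** Take $\Psi=I$. The estimator must recover each $K$-sparse vector exactly with probability at least $1-1/N$.

If $\pi_N\le1/2$, the vectors $\pm\mathbf e_N$ give the same observations when column $N$ vanishes. This has probability at least $4^{-L/\kappa}$. If $\pi_N>1/2$, the vectors $\mathbf e_1,\mathbf e_2$ give the same observations when their columns agree. This has probability at least $8^{-L}$. In either case the probability must be at most $2/N$, so $L\ge c\kappa\log N$.

Also $L\ge K$. Otherwise a Gaussian vector on $K$ fixed coordinates has a nonatomic conditional law given $(W,Y)$, and cannot be recovered exactly.

**Reductions.** If $N\le K+\log N$, we are done by (18). Otherwise we may assume $\epsilon^2\ge(K+\log N)/N$. Indeed, raising $\epsilon$ to this level preserves the hypothesis and, by (18), lowers $\Lambda_0$ by at most a factor of two.

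We may also assume $\Lambda_0\ge C_0(K+\kappa\log N)$ for a large absolute constant $C_0$. In particular, $N$ is large and $K\le N/4$. Let $n=\lfloor\Lambda_0/2\rfloor$. We may assume $L\le n/2$. We have

$$n\le N/2,\qquad n\ge\frac{K+\log N}{8\epsilon^2},\qquad n\pi_n\ge\frac{C_0}4\log N.\tag{20}$$

Since $\Lambda_0\le n+\pi_{n+1}Q$, we have $\pi_nQ\ge\Lambda_0/2$. It remains to prove $L\ge c\pi_nQ$.

**Noise on the hot spots.** Let $F=\{1,\dots,n\}$. Take $U=x+\zeta$, where $x$ vanishes on $F$ and $\zeta\sim\mathcal N(0,I_n/n)$ is supported on $F$. All bases below act as the identity on $F$. Let $\hat x$ be the restriction of $\hat U$ to $F^c$; it is $K$-term.

We have $E\|\zeta\|_{(K)}^4\le KE\|\zeta\|_4^4=3K/n$. Gaussian concentration and (20) then give $\|\zeta\|_2^2\le C$ and $\|\zeta\|_{(K)}^2\le C\epsilon$ with probability at least $1-2/N$. Moreover,

$$\|U-\hat U\|_2^2\ge\|x-\hat x\|_2^2+\|\zeta\|_2^2-\|\zeta\|_{(K)}^2,\qquad\sigma(U)^2\le\sigma(x)^2+\|\zeta\|_2^2.$$

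So whenever $\sigma(x)\le1$, with probability at least $1-3/N$,

$$\|x-\hat x\|_2^2\le\sigma(x)^2+C_2\epsilon\tag{21}$$

for an absolute constant $C_2$.

**Information in the measurements.** We use the row-distance method of [17]. Let $W_F$ consist of the columns in $F$, and let $\delta_i$ be the distance of its $i$-th row from the span of the other rows. Given those rows, $\delta_i$ is the norm of a projection of rank at least $n/2$. Hence $E\delta_i^2\ge n\pi_n/2$.

Talagrand's inequality [16] states that a convex 1-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by at least $u$ with probability at most $4e^{-u^2/16}$. So the median of $\delta_i$ is at least $\sqrt{n\pi_n/2}-8$, and by (20),

$$P(\delta_i^2<n\pi_n/4)\le4e^{-cn\pi_n}\le N^{-2}.$$

Thus the event $\mathcal G$ that all $\delta_i^2\ge n\pi_n/4$ has probability at least $1/2$. On $\mathcal G$, the matrix $\Xi=W_FW_F^\top/n$ is invertible, and

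$$\mathrm{tr}\,\Xi^{-1}=n\sum_i\delta_i^{-2}\le4L/\pi_n.$$

Let $P_x$ be the law, conditional on $\mathcal G$, of the observations $\mathcal O$, consisting of $W$, $Y$ and the estimator's random seed. Under $P_x$, (21) fails with probability at most $6/N$.

Given $W$, we have $Y\sim\mathcal N(Wx,\Xi)$. The vector $W(x-x')$ is centered, independent of $W_F$, and has covariance $\|x-x'\|_\pi^2I$. Therefore

$$\mathrm{KL}(P_x,P_{x'})\le\frac{2L}{\pi_n}\|x-x'\|_\pi^2.\tag{22}$$

We combine this with the standard testing inequalities in [18].

**Nearly tied coefficients.** Let $J$ be the $K$ rarest coordinates, indexed so that the $j$-th has probability $1/\kappa_j$. Let $J'$ be $K$ other coordinates outside $F$. Let $\Psi^\top$ act as an orthogonal matrix $O$ on $J$ and as the identity elsewhere.

Put $\alpha=K^{-1/2}$. For $h\in\mathbb R^K$, let $a=Oh$. Let $x(h)$ have coefficients $\theta_i=\alpha+a_i$ on $J$, coefficients $\alpha$ on $J'$, and zero coefficients elsewhere. Then $x(h)-x(h')$ equals $h-h'$ on $J$ and vanishes elsewhere.

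Pair $J$ with $J'$ and keep the larger coefficient of each pair. This shows that $\sigma(x)^2\le\sum_{i\in J}\min\{\theta_i^2,\alpha^2\}\le1$. A $K$-term estimate omits at least as many coordinates of $J'$ as it uses in $J$. Hence

$$\|x-\hat x\|_2^2-\sigma(x)^2\ge\sum_{i\in J}\Big((\hat\theta_i-\theta_i)^2+\alpha^21_{\{\hat\theta_i\ne0\}}-\min\{\theta_i^2,\alpha^2\}\Big).$$

Every summand is nonnegative. Set $s_i=1$ if $\hat\theta_i>0$, and $s_i=-1$ otherwise. If $s_ia_i<0$, the summand is at least:

- $\theta_i^2-\alpha^2$ when $a_i>0$;
- $\alpha^2-\theta_i^2$ when $-\alpha\le a_i<0$;
- $\max\{\theta_i^2,\alpha^2\}$ when $a_i<-\alpha$.

Each of these is at least $\alpha|a_i|/2$. Thus (21) implies

$$\|a\|_1-\langle s,a\rangle\le4C_2\epsilon\sqrt K.\tag{23}$$

**The term $\kappa\log N/\epsilon^2$.** Choose $O$ with first column $(\alpha,\dots,\alpha)$, and take $h=(\pm5C_2\epsilon,0,\dots,0)$. Then (23) forces $\langle s,a\rangle>0$, which identifies the sign of $h$.

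By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. So (22) gives $CL\epsilon^2/(\kappa\pi_n)\ge\log(N/24)$. Hence $L\ge c\pi_n\kappa\log N/\epsilon^2$.

**The term $\Sigma_K/\epsilon^2$.** We use Assouad's method. Let $h_j=b\,\omega_j\sqrt{\kappa_j}$ with $b=\frac1{32}\sqrt{\pi_n/L}$, so that $\|h\|_2^2=b^2\Sigma_K$.

A uniform unit vector in $\mathbb R^K$ has expected $\ell_1$ norm $E\|g\|_1/E\|g\|_2\ge\frac34\sqrt K$. Averaging over rotations, we can therefore fix $O$ with $E\|Oh\|_1\ge\frac34\sqrt K\|h\|_2$.

By (22) and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, reversing one sign changes the law of $\mathcal O$ by at most $1/16$ in total variation. Consequently,

$$E\big(E[\omega_j\mid\mathcal O]\big)^2\le E\big|E[\omega_j\mid\mathcal O]\big|\le1/16,$$

and

$$E\langle s,a\rangle=E\langle O^\top s,E[h\mid\mathcal O]\rangle\le\tfrac14\sqrt K\|h\|_2.$$

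The left side of (23) thus has mean at least $\frac12\sqrt K\|h\|_2$. It never exceeds $2\sqrt K\|h\|_2$, so

$$\tfrac12\|h\|_2\le4C_2\epsilon+\tfrac{12}N\|h\|_2.$$

Since $N$ is large, $\|h\|_2\le16C_2\epsilon$. Hence $L\ge c\pi_n\Sigma_K/\epsilon^2$.

**The term $\Gamma_K/\epsilon$.** Let $i$ attain the maximum in (2). If $i\le2^{17}K$, then $\Gamma_K\le C\Sigma_K$ and the previous bound suffices.

Otherwise take $\Psi=I$, and split the $Kp$ rarest coordinates into $K$ blocks of size $p=\lfloor i/(2K)\rfloor\ge2^{16}$. These coordinates lie outside $F$, and their probabilities are at most $1/\kappa_i$. Consider vectors with one nonzero entry per block, equal to $\sqrt{5C_2\epsilon/K}$. Greedy packing gives

$$M\ge\frac{p^K}{2^Kp^{K/2}}\ge p^{K/4}$$

such vectors, any two of which differ in at least $K/2$ blocks.

These vectors have $\sigma(x)=0$, and their squared distances lie between $5C_2\epsilon$ and $10C_2\epsilon$. So (21) identifies the true one. Fano's inequality and (22) yield

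$$\frac{20C_2L\epsilon}{\kappa_i\pi_n}\ge\Big(1-\frac6N\Big)\log M-\log2\ge cK\log\frac{ei}K.$$

Hence $L\ge c\pi_n\Gamma_K/\epsilon$.

The three bounds together give $L\ge c\pi_nQ\ge c\Lambda_0/2$. With $L\ge c\kappa\log N$, this proves the theorem. ∎
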